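# On solving minimum cost local permutation problems in linear time with polynomial dependence on the displacement limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation of $\{1,\dots,n\}$ is $w$-local if it moves no element more than $w$ places. The *minimum cost local permutation* (MCLP) problem asks for the cheapest such permutation. Charlton, Vukadinović Greetham and Singleton solved it in $O(nw\cdot4^w)$ time. Later matching and flow algorithms avoid the exponential factor, but their bounds are superlinear in $n$.

We prove that MCLP with real costs can be solved deterministically in $O(nw^6)$ time, counting each arithmetic operation as one step. The proof shows that the exponentially large tables of the dynamic programme are determined by $O(w^2)$ real numbers and one of $2^{O(w^4)}$ combinatorial types.

Further, the method finds a minimum cost perfect matching in $O(k^9\nu)$ time in any graph on $\nu$ vertices, given a tree decomposition with $O(\nu)$ bags of size at most $k$. The results are asymptotic and rely on very large lookup tables.

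## 1 Introduction

We study the *minimum cost local permutation* (MCLP) problem, in which each $i\in\{1,\dots,n\}$ must be sent to a different value within distance $w$ of $i$, at least total cost. Charlton, Vukadinović Greetham and Singleton [2] introduced it to compute the *adjusted error* [6] between two smart meter profiles. Their main theorem reduces MCLP to a shortest path problem with $\binom{2w}{w}$ vertices per layer, giving time $O(nw\cdot4^w)$.

General algorithms found since then are polynomial in $w$. The matching algorithm of Iwata, Ogasawara and Ohsaka [8] gives $O(nw(w+\log n)\log(2n/w))$ time. For integer costs bounded by $K$, the recent flow algorithm of Wice [15] gives $nw\log^{O(1)}(n+K)$ expected time. Every earlier bound that we know is either exponential in $w$ or superlinear in $n$. This leaves two questions:

1. Can MCLP be solved in time $n\cdot w^{O(1)}$?
2. Does weighted matching admit such a bound on all graphs of small treewidth? Fomin et al. [3] initiated the systematic search for bounds of this kind, and [8] achieves one up to factors of $\log n$.

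We answer both positively, the second when a tree decomposition is supplied.

Section 2 states the main theorem and illustrates the idea. Section 3 shows that tables of optimal matchings have short descriptions, and Section 4 shows how to compute with these descriptions. Section 5 applies this to local permutations. Section 6 derives the final bounds and compares them with earlier ones, and Section 7 concludes.

## 2 The MCLP problem and its tables

**Definition 1** ([2]). An instance $\mathrm{MCLP}(n,w,C)$ consists of integers $0\le w<n$ and real costs $C(i,j)\ge0$. A solution is a permutation $\pi$ of $\{1,\dots,n\}$ that minimises $\sum_i C(i,\pi(i))$ subject to $|\pi(i)-i|\le w$ for all $i$. □

We use a random access machine whose words have length logarithmic in the input size. Reading a cost takes one step. So does adding, subtracting or comparing two reals, or multiplying a real by a fraction whose numerator and denominator fit in a word. Logarithms are to base 2.

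**Theorem 1.** *In this model, for $1\le w<n$, a deterministic algorithm solves $\mathrm{MCLP}(n,w,C)$ in time*
$$O\big(nw^2\cdot\min\{w^4,\ \log(2n/w)\}\big),$$
*and in particular in time $O(nw^6)$. The bound includes all precomputation.*

The method of [2] in effect keeps a table. For each set $S$ of values that $\pi(1),\dots,\pi(i)$ might occupy, the table holds the least cost $f(S)$ of occupying it. These entries are not independent.

*Example 1.* Let $n\ge4$, $w=2$ and $C(i,j)=(i-j)^2$. The table for $\pi(1),\pi(2)$ is:

| $S$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ |
|---|---|---|---|---|---|---|
| $f(S)$ | 0 | 1 | 4 | 2 | 5 | 8 |

Here $f(\{1,3\})+f(\{2,4\})=f(\{1,4\})+f(\{2,3\})$. The reason is that the optimal choices on each side together use the same four assignments: $1\mapsto1$, $1\mapsto2$, $2\mapsto3$ and $2\mapsto4$. □

We shall see that relations of this sort always leave only $O(w^2)$ degrees of freedom. Which relations hold depends on the costs, so we must also count the possibilities.

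## 3 Reducing a table to quadratically many numbers

Permutations are perfect matchings, and our argument applies to matchings in any simple graph. Fix $k\ge2$ and put $d:=k^2+1$.

**Definition 2.** A *$k$-boundaried graph* has vertex set $U\sqcup B$, where the *boundary* $B$ is identified with $\{1,\dots,b\}$ for some $b\le k$. For $S\subseteq B$, an *$S$-matching* is a matching that covers exactly $U\cup S$. Let $\mathcal F$ be the collection of sets $S$ for which one exists.

Suppose $\mathcal F\ne\emptyset$. A family $(M_S)_{S\in\mathcal F}$ is *coherent* if some real edge weighting makes every $M_S$ the unique $S$-matching of minimum weight. Its *incidence matrix* $J$ has $J_{S,e}=1$ if $e\in M_S$, and $J_{S,e}=0$ otherwise. □

**Definition 3.** A *$k$-type* is a triple $(b,\mathcal F,X)$ arising from a coherent family on some $k$-boundaried graph, where $X$ is a matrix formed from linearly independent columns of $J$ (possibly none). The type records neither the graph nor the edges indexing these columns. □

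**Theorem 2.** *The incidence matrix of a coherent family on a $k$-boundaried graph has rank at most $d$. There are $2^{O(k^4)}$ $k$-types.*

The rank bound is an elementary counterpart of the dimension formula for the tropical Grassmannian [13]. Linear representations have also been used to compress unweighted graphs with terminals [11].

We use three standard facts. Write $A[W]$ for the principal submatrix of $A$ on $W$, with $\det A[\emptyset]=1$, and write $\triangle$ for symmetric difference.

- **Pfaffians.** Give each edge $e=\{u,v\}$, $u<v$, a variable $x_e$. The *Tutte matrix* $A$ has $A_{uv}=x_e$, $A_{vu}=-x_e$ and zeros elsewhere. Its Pfaffian $\operatorname{Pf}A[W]$ is the sum of $\pm\prod_{e\in M}x_e$ over the matchings $M$ covering exactly $W$, and $\det A[W]=(\operatorname{Pf}A[W])^2$. For $e\subseteq W$ we have $\partial_e\operatorname{Pf}A[W]=\pm\operatorname{Pf}A[W\setminus e]$, where $\partial_e=\partial/\partial x_e$.
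- **Pivoting** (Tucker [14]). If $A[Z]$ is nonsingular, the *principal pivot transform* $A^*$ of $A$ on $Z$ satisfies
$$\det A[W]=\det A[Z]\cdot\det A^*[W\triangle Z]\quad\text{for all }W. \tag{1}$$
Each entry of $A^*$ is a polynomial in the entries of $A$ divided by $\det A[Z]$.
- **Sign patterns** [12, Theorem 6.2.1]. For $m\ge\ell\ge2$, a list of $m$ real polynomials of degree at most $\delta$ in $\ell$ variables takes at most $(50\delta m/\ell)^\ell$ sign vectors in $\{-,0,+\}^m$. By padding the list, the weaker bound $(50\delta m)^\ell$ holds for every $m\ge1$.

We prove Theorem 2 through three lemmas. Fix a coherent family and a weighting $c'$ witnessing its coherence. Put $P_S:=\operatorname{Pf}A[U\cup S]$, and let $x(\tau)$ be the point with coordinates $x_e=\tau^{-c'(e)}$.

**Lemma 1 (from matchings to polynomials).** *Let $S\in\mathcal F$. Then $P_S(x(\tau))\ne0$ for large $\tau$, and for every edge $e$,*
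$$\frac{x_e\,\partial_eP_S}{P_S}(x(\tau))\longrightarrow J_{S,e}\qquad\text{as }\tau\to\infty.$$

*Proof.* At $x(\tau)$ a matching $M$ contributes $\pm\tau^{-c'(M)}$ to $P_S$. Every other term is therefore negligible relative to the term of $M_S$. The polynomial $x_e\partial_eP_S$ consists of exactly the terms whose matchings contain $e$. □

Choose $S_0\in\mathcal F$ and put $Z:=U\cup S_0$. For large $\tau$, the matrix $A[Z]$ is nonsingular in a neighbourhood of $x(\tau)$. There (1) gives
$$P_S^2=\det A[Z]\cdot\det A^*[S\triangle S_0]\qquad\text{for all }S\subseteq B. \tag{2}$$

**Lemma 2.** *The matrix $J$ has rank at most $d$.*

*Proof.* By (2), near $x(\tau)$ the map $x\mapsto(P_S^2)_{S\in\mathcal F}$ is the composition of the smooth map
$$x\mapsto(\det A[Z],\,A^*[B])\in\mathbb R^{1+b^2}$$
with a polynomial map. Its Jacobian thus has rank at most $d$. Divide row $S$ of the Jacobian by $2P_S^2$ and multiply column $e$ by $x_e$. All minors of order $d+1$ still vanish, and by Lemma 1 the resulting matrix tends to $J$. So these minors vanish for $J$ too. □

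**Lemma 3.** *There are $2^{O(k^4)}$ $k$-types.*

*Proof.* Consider a type whose columns come from edges $e_1,\dots,e_r$. Lemma 2 gives $r\le d$. Evaluate everything at $x(\tau)$ for a sufficiently large $\tau$. By (2) and Lemma 1,
$$S\in\mathcal F\iff\det A^*[S\triangle S_0]\ne0. \tag{3}$$

Let $S\in\mathcal F$. If $e_i\cap B\not\subseteq S$ then $X_{S,i}=0$. Otherwise $e_i\subseteq U\cup S$, and (1) gives
$$\left(\frac{x_{e_i}\partial_{e_i}P_S}{P_S}\right)^2=\frac{x_{e_i}^2\det A^*[S\triangle S_0\triangle e_i]}{\det A^*[S\triangle S_0]}.$$
The denominator on the right is positive by (2), and the left side tends to $X_{S,i}\in\{0,1\}$. Hence in this case
$$X_{S,i}=1\iff2x_{e_i}^2\det A^*[S\triangle S_0\triangle e_i]-\det A^*[S\triangle S_0]>0. \tag{4}$$

Call $(b,r,S_0,e_1\cap B,\dots,e_r\cap B)$ the *shape*. There are $2^{O(k^2\log k)}$ shapes. For a fixed shape, the expressions in (3) and (4), taken over all $S\subseteq B$ and all $i$, are fixed polynomials in the following variables:

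- the at most $k^2$ entries of $A^*[B]$;
- for each $i$, the number $x_{e_i}^2$ and the at most $4k+4$ further entries of $A^*[B\cup e_i]$.

We use separate variables for different $i$, even if the edges share an end. This can only increase the number of sign vectors.

We have at most $(d+1)2^k$ polynomials of degree at most $k+3$ in $O(k^3)$ variables. They take at most $(2^{O(k)})^{O(k^3)}=2^{O(k^4)}$ sign vectors. By (3) and (4), the shape and the sign vector determine the type. □

Lemmas 2 and 3 together give Theorem 2.

## 4 Reducing minimum cost matching to table lookup

We now run a dynamic programme without writing out its tables at each step. A table is stored as the serial number of a type together with at most $d$ reals. Each step has to resolve exponentially many comparisons, but they all concern the same $O(k^2)$ reals, so a shallow decision tree resolves them together. By Theorem 2, only $2^{O(k^4)}$ different trees are needed.

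Tabulating small subproblems goes back to [1], and reusing decision trees on real inputs to Fredman [4]. Running times with an additive dependence on treewidth were recently obtained for Courcelle's theorem [10]. The difficulty here is that our tables hold arbitrary reals.

Recall that a *tree decomposition* of a graph assigns a *bag* $B_t$ of vertices to each node $t$ of a tree. Every edge lies within some bag, and the nodes whose bags contain a given vertex form a nonempty subtree.

**Theorem 3.** *There is an absolute constant $a$ with the following property. Suppose we are given a graph $G$ with $\nu$ vertices, real edge costs $c$, and a tree decomposition with $O(\nu)$ bags of size at most $k$, where $k\ge2$ and $\log\nu\ge ak^4$. Then we can find a minimum cost perfect matching, or report that none exists, deterministically in $O(\nu k^5\log k)$ time.*

We first prepare the decomposition. Root the tree and let $B_t'$ be the intersection of $B_t$ with its parent's bag, taking $B_t'=\emptyset$ at the root. Each vertex lies in $B_t\setminus B_t'$ for exactly one $t$, and is said to be *forgotten* there.

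By duplicating bags, and inserting bags that drop one vertex at a time, we arrange that each node has at most two children and forgets at most one vertex. There are still $O(\nu)$ nodes. Assign each edge to the lower of the two nodes at which its ends are forgotten; that node's bag contains both ends. The set $E_t$ of edges assigned to $t$ is a star of fewer than $k$ edges, centred at the vertex forgotten at $t$. This preparation takes $O(k^2\nu)$ time.

Let $U_t$ be the set of vertices forgotten at or below $t$. Let $G_t$ be the graph on $U_t\sqcup B_t'$ with the edges assigned at or below $t$. It is $k$-boundaried, with boundary $B_t'$ numbered according to a fixed order on the vertices of $G$. Write $\mathcal F_t$ for its collection $\mathcal F$. We call the children $t_1,t_2$ and treat a missing child as the empty graph, for which $\mathcal F=\{\emptyset\}$.

**Definition 4.** A *candidate* for $S\subseteq B_t'$ is a triple $\gamma=(S_1,S_2,L)$ with $S_i\in\mathcal F_{t_i}$, $L\subseteq E_t$ and $|L|\le1$, such that $S\cup(B_t\setminus B_t')$ is the disjoint union of $S_1$, $S_2$ and the vertices covered by $L$.

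Let $\operatorname{pos}(v)\in\{1,\dots,k\}$ be the position of $v$ in $B_t$. For $e\in E_t$, let $\operatorname{pos}(e)$ be the position of the end not forgotten at $t$. Put
$$\rho(\gamma):=\sum_{v\in S_1}2^{\operatorname{pos}(v)}+\sum_{e\in L}2^{k+\operatorname{pos}(e)}.$$
Working upwards through the tree, define
$$M(\gamma):=M_{t_1}(S_1)\cup M_{t_2}(S_2)\cup L,\qquad M_t(S):=M(\gamma_S),$$
where $\gamma_S$ is the candidate for $S$ that minimises $(c(M(\gamma)),\rho(\gamma))$ lexicographically. □

A candidate for $S$ is determined by $S_1$ and $L$, so $\rho$ breaks all ties. The $S$-matchings of $G_t$ correspond bijectively to choices of a candidate for $S$, an $S_1$-matching of $G_{t_1}$ and an $S_2$-matching of $G_{t_2}$. In particular, $S\in\mathcal F_t$ exactly when $S$ has a candidate. If some $\mathcal F_t$ is empty, then $G$ has no perfect matching.

Three lemmas lead to Theorem 3. The first lets us apply Theorem 2 even when costs are tied.

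**Lemma 4.** *If $\mathcal F_t\ne\emptyset$, then each $M_t(S)$ is an $S$-matching of minimum cost, and the family $(M_t(S))_{S\in\mathcal F_t}$ is coherent.*

*Proof.* We use induction. Minimality follows from the correspondence just described.

For coherence, let $c_1,c_2$ be witnesses for the children. Let $c_0$ equal $c_i$ on the edges of $G_{t_i}$ and zero on $E_t$. Define a second weighting by
$$\sigma(e):=\begin{cases}\sum_{v\in e\cap B_t}2^{\operatorname{pos}(v)}&\text{if }e\text{ is an edge of }G_{t_1},\\ 0&\text{if }e\text{ is an edge of }G_{t_2},\\ 2^{k+\operatorname{pos}(e)}&\text{if }e\in E_t.\end{cases}$$
Every $S$-matching $M$ with candidate $\gamma$ has $\sigma(M)=\rho(\gamma)$ and $c(M)\ge c(M(\gamma))$. So the lexicographic minimisers of $(c,\sigma)$ all have candidate $\gamma_S$, and $M_t(S)$ is one of them. Among all matchings with that candidate, $M_t(S)$ is the unique minimiser of $c_0$.

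Thus $M_t(S)$ is the unique lexicographic minimiser of $(c,\sigma,c_0)$. As there are finitely many matchings, $c+\varepsilon\sigma+\varepsilon^2c_0$ witnesses coherence for sufficiently small $\varepsilon>0$. □

This witness is used only in the analysis and is never computed.

For the decision trees we use the following result of Kane, Lovett and Moran [9, Theorem 1.6 and Lemma 5.2].

> Let $D\ge2$. Every $H\subseteq\{-1,0,1\}^D$ has a subset $R$ of size $O(D\log D)$ with this property. For every $\zeta\in\mathbb R^D$, the signs of $g\cdot\zeta$ for $g\in R\cup(R-R)$ determine the sign of $h\cdot\zeta$ for at least $|H|/8$ of the vectors $h\in H$.

We follow their construction, accounting also for arithmetic and for the time taken to build the tree.

**Lemma 5.** *Let $H\subseteq\{-1,0,1\}^D$, where $D\le2d+k$ and $|H|\le36^k$. In $2^{O(k^3\log k)}$ time we can build a decision tree with $2^{O(k^3)}$ leaves. Given $\zeta\in\mathbb R^D$, it leads in $O(k^5\log k)$ time to a leaf that records the signs of $h\cdot\zeta$ for all $h\in H$.*

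*Proof.* Pad with zeros so that $D=2d+k$. The linear forms in $H^*:=H\cup(H-H)$ take $2^{O(k^3)}$ sign vectors, by the sign pattern bound. List these vectors by adding one form at a time and testing each extension by linear programming. This takes $2^{O(k^3)}$ time.

The tree works in rounds. Let $H'\subseteq H$ contain the vectors whose signs are not determined by the answers so far. If $H'\ne\emptyset$, take a subset $R\subseteq H'$ as in the quoted result, of size at most $s=O(k^2\log k)$. Compute $g\cdot\zeta$ for $g\in R$, sort these numbers together with $0$, and compare neighbours to detect ties. This gives all signs on $R\cup(R-R)$ in $O(sD+s\log s)=O(k^4\log k)$ time. At most $7|H'|/8$ vectors remain undetermined, so there are $O(k)$ rounds.

Every branching tests the sign of a form in $H^*$. We keep only branches consistent with a listed sign vector. Each listed vector follows a single path, of length polynomial in $k$, so the tree has $2^{O(k^3)}$ nodes.

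At a node that starts a round, we find $R$ by trying all subsets of size at most $s$, of which there are $2^{O(k^3\log k)}$. Both $H'$ and the suitability of a given $R$ can be read off the list in $2^{O(k^3)}$ time. □

**Definition 5.** A *summary* of $t$ is a $k$-type $(|B_t'|,\mathcal F_t,X_t)$ together with a real vector $z_t$. We require that the columns of $X_t$ be columns of the incidence matrix of $(M_t(S))_{S\in\mathcal F_t}$, and that
$$c(M_t(S))=X_t(S)\cdot z_t\qquad\text{for all }S\in\mathcal F_t, \tag{5}$$
where $X_t(S)$ denotes row $S$. The empty graph has a summary with no columns.

Given summaries of its children, the *situation* of $t$ consists of their two types, the size of $B_t$, and the sets of positions of $B_t'$, $B_{t_1}'$, $B_{t_2}'$ and $E_t$. □

For a candidate $\gamma=(S_1,S_2,L)$, let $\mathbf 1_L\in\{0,1\}^{E_t}$ be the indicator of $L$, and form the concatenations
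$$y(\gamma):=\big(X_{t_1}(S_1),\,X_{t_2}(S_2),\,\mathbf 1_L\big),\qquad\zeta:=\big(z_{t_1},\,z_{t_2},\,c|_{E_t}\big).$$
They have at most $2d+k$ coordinates, and (5) gives $c(M(\gamma))=y(\gamma)\cdot\zeta$.

Let $H$ be the set of all differences $y(\gamma)-y(\gamma')$. There are at most $k3^k\le6^k$ candidates in total, so Lemma 5 applies to $H$. The candidates, $\mathcal F_t$, $\rho$, $y$ and $H$ depend only on the situation.

**Lemma 6 (from children to parent).** *Suppose $\mathcal F_t\ne\emptyset$. From the situation and the signs of $h\cdot\zeta$ for $h\in H$ alone, we can compute in $2^{O(k)}$ time all the candidates $\gamma_S$, a type, and a rational matrix $\Lambda$, such that this type and $z_t:=\Lambda\zeta$ form a summary of $t$. The entries of $\Lambda$ are ratios of integers of absolute value at most $d!$.*

*Proof.* The signs order the candidates by cost, so together with $\rho$ they determine every $\gamma_S$. Let $Y$ be the matrix with rows $y(\gamma_S)$ for $S\in\mathcal F_t$.

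Each column of $Y$ is a column of the incidence matrix of $(M_t(S))$. This is clear for the columns indexed by $E_t$. If a column of $X_{t_i}$ belongs to the edge $e$, then the corresponding column of $Y$ records whether $e\in M_{t_i}(S_i)$, where $\gamma_S=(S_1,S_2,L)$. That holds exactly when $e\in M_t(S)$.

Let $X_t$ be the lexicographically first basis among the columns of $Y$. By Lemma 4 it defines a $k$-type, and by Theorem 2 it has at most $d$ columns. Write $Y=X_t\Lambda$. Then $X_tz_t=Y\zeta$, which is (5).

Finally, restrict to rows on which $X_t$ is square and nonsingular. Cramer's rule expresses each entry of $\Lambda$ as a ratio of determinants of $0/1$ matrices of order at most $d$. □

*Proof (Theorem 3).* We give types serial numbers as they are met. By Theorem 2, a situation is then described by $O(k^4)$ bits, so we keep an array indexed by situations. Process the nodes from the leaves upwards, doing the following at each node $t$.

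1. Look up the situation of $t$. If it is new, list its candidates. If $\mathcal F_t=\emptyset$, report that there is no perfect matching; otherwise build and store the decision tree for $H$.
2. Form $\zeta$, follow the decision tree to a leaf, and keep a pointer to that leaf.
3. If the leaf is reached for the first time, compute the data of Lemma 6 and store them there. Obtain the serial number of the resulting type by scanning the types met so far, adding it if necessary.
4. Read the serial number and $\Lambda$ from the leaf, and compute $z_t=\Lambda\zeta$.

By Lemma 6 and induction, every node receives a summary. Leaves are filled only when an actual node reaches them, so everything given a serial number is a $k$-type.

To recover the matching, start at the root with $S=\emptyset$. At each node read $\gamma_S=(S_1,S_2,L)$ from its leaf, output $L$, and pass $S_1,S_2$ to the children. The output is $M_{\mathrm{root}}(\emptyset)$, which is a minimum cost perfect matching by Lemma 4.

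There are $2^{O(k^4)}$ situations. Each requires $2^{O(k^3\log k)}$ time for its tree, and each of its $2^{O(k^3)}$ leaves is filled at most once, in $2^{O(k^4)}$ time. All this work, including initialising the array, takes $2^{O(k^4)}$ time.

Choose $a$ so that this is at most $2^{ak^4}$ and also $d!\le2^{ak^4}$. Since $2^{ak^4}\le\nu$, the tables cost $O(\nu)$ time, and all addresses, numerators and denominators fit in a word. The remaining work at each of the $O(\nu)$ nodes is $O(k^5\log k)$ for step 2 and $O(k^4)$ for everything else. □

*Remark 1.* Repeated multiplication by the matrices $\Lambda$ does not produce long numbers. By (5), $z_t$ solves a nonsingular $0/1$ system of order at most $d$ whose right-hand sides are costs of matchings. For integer costs of magnitude at most $K$, its entries therefore have a common denominator at most $d!\le\nu$, and numerators of $O(\log(\nu+K))$ bits. □

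## 5 Application to local permutations

Given $\mathrm{MCLP}(n,w,C)$ with $w\ge1$, form the bipartite graph with *rows* $r_1,\dots,r_n$ and *columns* $q_1,\dots,q_n$. Join $r_i$ to $q_j$ at cost $C(i,j)$ whenever $|i-j|\le w$. Its perfect matchings are exactly the $w$-local permutations.

### 5.1 Long instances

The bags $\{r_i\}\cup\{q_j:|j-i|\le w\}$, arranged along a path, form a tree decomposition of this graph. Theorem 3 with $k=2w+2$ gives the following.

**Corollary 1.** *If $\log 2n\ge a(2w+2)^4$, then MCLP can be solved in $O(nw^5\log 2w)$ time.* □

### 5.2 Short instances

When the tables are too expensive, $\log n$ is bounded by a polynomial in $w$. The algorithm of [8] then already takes $O(nw^9)$ time. To reach the exponent 6 we use the same divide-and-conquer idea with a faster shortest path search.

**Theorem 4.** *For $1\le w<n$, MCLP can be solved in $O\big(nw(w+\log\log4n)\log(2n/w)\big)$ time.*

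The search is a two-level version of the method of Henzinger, Klein, Rao and Subramanian [7], adapted to banded graphs.

**Lemma 7.** *Consider a directed graph on $\{1,\dots,\nu\}$, $\nu\ge4$, with nonnegative arc lengths and no parallel arcs. Suppose the ends of each arc differ by at most an integer $\beta\ge1$. Then the distances from a source can be found in $O(\nu(\beta+\log\log\nu))$ time.*

*Proof.* Put $\alpha:=\lceil\log\nu\rceil$. Cut the vertices into *regions* of $\alpha\beta$ consecutive vertices, the last possibly shorter. If there is just one region, Dijkstra's algorithm with Fibonacci heaps [5] meets the bound. Otherwise there are $O(\nu/(\alpha\beta))$ regions.

Keep distance labels, initially $0$ at the source and $\infty$ elsewhere. To *scan* a vertex is to relax its outgoing arcs. A vertex is *pending* if it has a finite label with which it has not yet been scanned. Each region keeps its pending vertices in a Fibonacci heap. One further Fibonacci heap holds the regions with pending vertices, keyed by their least pending label.

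While there are pending vertices, perform a *visit*. Extract the region of least key. Scan its least pending vertex $\alpha$ times in succession, stopping early if its heap empties. Then reinsert the region if necessary. Insertions and key decreases take constant amortised time, so a visit costs
$$O\big(\log\nu+\alpha(\beta+\log\alpha\beta)\big)=O(\alpha(\beta+\log\alpha)).$$
When nothing is pending, all labels are correct. It suffices to show that each region is visited $O(\beta)$ times.

Call a vertex *finished* once it has been scanned with its correct label. It is never pending again. We use the following observation.

(∗) If a reachable vertex $v$ is unfinished, then some pending vertex has label at most $\operatorname{dist}(v)$.

Indeed, the first unfinished vertex on a shortest path to $v$ has its correct label and is pending. The first vertex scanned in a visit has the least pending label in the whole graph, so by (∗) that scan finishes it.

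Call a visit *full* if it finishes $\alpha$ vertices. A region $Q$ has at most $\beta$ full visits. Suppose a visit to $Q$ is not full, and the next visit to $Q$ begins by scanning $v'$. We claim that the label of $v'$ was lowered between the two visits. There are two cases.

(a) The earlier visit emptied the heap of $Q$. Then $v'$ became pending between the visits, as claimed.

(b) The earlier visit scanned some $v$ with label $\mu>\operatorname{dist}(v)$. The labels scanned during a visit are nondecreasing. So at its end $v$ was unfinished, and every pending vertex of $Q$ had label at least $\mu$. When the next visit to $Q$ starts, $v$ is still unfinished. By (∗), the label of $v'$ is then less than $\mu$, which proves the claim.

The label was lowered along an arc from another region, so $v'$ is among the first $\beta$ or last $\beta$ vertices of $Q$. Each of these is finished only once. Hence at most $2\beta+1$ visits to $Q$ are not full. □

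*Proof (Theorem 4).* For an interval $I\subseteq\{1,\dots,n\}$, consider the rows and columns indexed by $I$. They have a perfect matching, namely the identity. We compute a perfect matching on them together with potentials satisfying $u_i+v_j\le C(i,j)$ on every edge, with equality on matched edges. Such potentials certify that the matching has minimum cost.

If $|I|\le2w$, the Hungarian algorithm does this in $O(|I|^3)=O(|I|w^2)$ time. Otherwise halve $I$, solve both halves, and combine their matchings and potentials. Only edges between the halves can violate the inequalities, and these meet at most $2w$ rows. Unmatch each such row $r_i$ and set $u_i:=\min_j(C(i,j)-v_j)$, the minimum being over its neighbours in $I$. All inequalities now hold, with equality on the remaining matched edges.

We restore a perfect matching by at most $2w$ Hungarian augmentations. In each, direct unmatched edges from rows to columns and matched edges from columns to rows, with lengths $C(i,j)-u_i-v_j\ge0$. Compute the distances from an unmatched row. Some unmatched column is reachable, because a perfect matching exists. Let $\Delta$ be the least distance to one.

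Add $\max(0,\Delta-\operatorname{dist}(r_i))$ to each $u_i$, and subtract $\max(0,\Delta-\operatorname{dist}(q_j))$ from each $v_j$. This preserves the inequalities and the equalities on matched edges. It also produces an augmenting path of length zero, which we find by a graph search and use.

In the order $r_1,q_1,r_2,q_2,\dots$, the ends of an edge are at most $2w+1$ apart. By Lemma 7, each augmentation costs $O(|I|(w+\log\log4n))$. Each of the $O(\log(2n/w))$ levels of recursion therefore costs $O(nw(w+\log\log4n))$. □

## 6 Analysis of running time

### 6.1 Theoretical bounds

*Proof (Theorem 1).* If $\log2n\ge a(2w+2)^4$, use Corollary 1. In this case $\log(2n/w)=\Omega(w^4)$, so the time $O(nw^5\log2w)$ is within the stated bound.

Otherwise use Theorem 4. Now $\log\log4n=O(w)$, so the time is $O(nw^2\log(2n/w))$. Since also $\log(2n/w)=O(w^4)$, this is again within the bound. □

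The $p$th power of the adjusted error $E_p^w(\mathbf x,\mathbf y)$ is the optimal cost of the MCLP instance with $C(i,j)=|y_i-x_j|^p$ [2, Remark 1].

**Corollary 2.** *For a fixed integer $p\ge1$ and $1\le w<n$, the adjusted error of two profiles of length $n$ can be computed in $O(nw^6)$ time, followed by one $p$th root.* □

The same division into long and short instances works for general graphs.

**Corollary 3.** *Given a graph on $\nu$ vertices with real edge costs, and a tree decomposition with $O(\nu)$ bags of size at most $k$, we can find a minimum cost perfect matching, or report that none exists, deterministically in $O(k^9\nu)$ time.*

*Proof.* We may assume $k\ge2$. If $\log\nu\ge ak^4$, apply Theorem 3.

Otherwise we use [8, Lemma 1, Theorems 2 and 3]. Given such a decomposition of a graph with $m$ edges, these results test for a perfect matching and find an optimal one in $O(k\log\nu\cdot(m+\nu\log\nu))$ time. Since $m\le k\nu$ and $\log\nu<ak^4$, this is $O(k^9\nu)$. □

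### 6.2 Comparison with existing methods

Up to a constant factor, the bound of Theorem 1 is never larger than the $O(nw\cdot4^w)$ bound of [2], the $O(nw(w+\log n)\log(2n/w))$ bound from [8], or the $O(n^3)$ bound of the Hungarian algorithm.

It cannot be obtained by choosing the best earlier method for each $n$ and $w$. For example, take $w=\lceil\log\log n\rceil$. The bounds from [2] and [8] are then both at least $n\log^2n$, and that of [15] also carries a power of $\log n$. Theorem 1 gives $O(n(\log\log n)^6)$. On the other hand, for polynomially bounded integer costs and $w$ exceeding a sufficiently large power of $\log n$, the randomised bound of [15] is smaller than ours.

The tables are used only when $n$ is exponential in $w^4$. We have run no experiments, and we claim no practical gain for daily smart meter profiles.

## 7 Conclusions

We showed that a table of optimal matching costs over a boundary of $k$ vertices is described by at most $k^2+1$ reals and one of $2^{O(k^4)}$ types. Computing with these descriptions improved the running time for MCLP from $O(nw\cdot4^w)$ to $O(nw^6)$. It also gave an $O(k^9\nu)$ algorithm for minimum cost perfect matching on general graphs with a given tree decomposition.

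We do not know whether $O(nw^2)$ time is possible for MCLP, or whether the lookup tables can be avoided. We have not improved the bound of [2] for choosing $N\ge2$ permutations jointly. That problem contains three-dimensional matching when $w=n-1$, so it has no algorithm polynomial in both $n$ and $w$ unless P = NP.
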